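# The Exact Tradeoff Between Accuracy and Confidence for Two-Party Differentially Private Inner Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties wish to estimate the inner product of their $n$-bit inputs while each keeps $\epsilon$-differential privacy against the other. McGregor, Mironov, Pitassi, Reingold, Talwar and Vadhan proved that the error must be $\Omega(\sqrt n/\log n)$ with high probability. We determine the optimal probability of error at most $\Delta$ up to a factor $1+o(1)$, for every fixed $\epsilon>0$ and every $\Delta$, including $\Delta=0$. It is the probability attained by a rounded Gaussian error. The variance is $n/(16\cosh^4(\epsilon/2))$ for uniform inputs and $n/(16(\cosh^4(\epsilon/2)-1))$ for worst-case inputs. We also find the exact limiting tradeoff under $(\epsilon,\delta)$-differential privacy for every constant $\delta$.

The main tool is a convolution theorem: the inner product of two independent sources contains a Gaussian component that no function of the form $K_1(x)+K_2(y)$ can cancel.

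## 1 Introduction

Suppose that two organizations each record one binary attribute of the same $n$ people, and want to count the people who have both attributes. A trusted curator could release this count with differential privacy and constant error [DMNS06]. Without a curator, the organizations must run a protocol that protects each one's data from the other [DN04]. McGregor et al. [MMP+11] showed that this forces an error of roughly $\sqrt n$. In this paper we identify the optimal distribution of that error.

**Accuracy and confidence.** For an integer $\Delta\ge0$, say that a protocol *succeeds* if Bob's output is within $\Delta$ of $\langle x,y\rangle$. Let $S_n(\epsilon,\delta,\Delta)$ be the supremum of the success probability over $(\epsilon,\delta)$-differentially private protocols, for independent uniform $x,y\in\{0,1\}^n$. Let $S_n^*(\epsilon,\delta,\Delta)$ be the corresponding supremum for worst-case inputs. Rounds and communication are unrestricted. Throughout, $D=\Delta+1/2$.

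The main theorem of McGregor et al. and its extension to approximate privacy [MMP+11, Theorems 3.9 and A.5] give
$$S_n(\epsilon,\delta,\Delta)=O\left(\frac{De^{\epsilon}\log n}{\sqrt n}+n\delta\right).$$
For pure privacy and small constant $\epsilon$, they also derive an $\Omega(\sqrt n)$ error bound from the Gap-Hamming theorem of Chakrabarti and Regev [CR11].

Haitner, Mazor, Silbak and Tsfadia [HMST22] improved the bound on the success probability to $ce^{c\epsilon}\Delta/\sqrt n$, for a universal constant $c$. Their result assumes a common output, $\Delta\ge\log n$ and $\delta\le1/n^2$. Outside the privacy literature, Rao and Yehudayoff [RY18, RY22] proved that the inner product of independent uniform samples from sets $A,B\subseteq\{\pm1\}^n$ with $|A||B|\ge2^{1.01n}$ takes each value with probability $O(1/\sqrt n)$. All of these results leave constant factors undetermined.

> Question 1. *What is the optimal success probability at each accuracy $\Delta$?*

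Let $N$ be a standard normal variable, and put
$$G(t)=\Pr[|N|\le t],\qquad \kappa=\frac1{\cosh^{4}(\epsilon/2)},\qquad v=\frac{\kappa n}{16},\qquad v^*=\frac v{1-\kappa}.$$

**Theorem 3.7** (Section 3.3). *For all $n,\epsilon,\delta,\Delta$,*
$$S_n(\epsilon,\delta,\Delta)\le G(D/\sqrt v)+15Dv^{-2/3}+8\delta .$$

**Theorem 4.2** (Section 4.2). *If $\epsilon\ge n^{-1/3}$, then $S_n(\epsilon,0,\Delta)\ge(1-O(v^{-1/3}))\,G(D/\sqrt v)$. Moreover, for all $n,\epsilon,\delta,\Delta$,*
$$S_n(\epsilon,\delta,\Delta)=\Theta\left(\min\left\{1,\ \frac{De^\epsilon}{\sqrt n}+\delta\right\}\right).$$
*The implied constants are universal.*

Hence $S_n(\epsilon,0,\Delta)=(1+o(1))G(D/\sqrt v)$, uniformly in $\Delta$, whenever $v\to\infty$ and $\epsilon\ge n^{-1/3}$. (For $D\le v^{0.6}$ the error term is negligible, and for larger $D$ the main term tends to 1.) The bound of McGregor et al. thus loses its factor $\log n$, has $\delta$ in place of $n\delta$, and acquires the optimal leading constant.

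Worst-case inputs are strictly harder, and they too have an exact answer.

**Theorem 5.2** (Section 5.1). *Fix $\epsilon>0$. For any $\Delta=\Delta(n)$ and any $\delta=o(\min\{1,D/\sqrt n\})$,*
$$S_n^*(\epsilon,\delta,\Delta)=(1+o(1))\,G(D/\sqrt{v^*}).$$

McGregor et al. asked for the least error with which Hamming distance can be computed privately. By Corollary 5.5, for fixed $\epsilon>0$ and $\delta=o(1)$, the least error achievable on every input with a fixed probability $\gamma\in(0,1)$ is
$$(1+o(1))\,\frac{G^{-1}(\gamma)\sqrt n}{2\sqrt{\cosh^4(\epsilon/2)-1}}.$$

**Approximate privacy with constant $\delta$.** The bounds of [MMP+11] and [HMST22] say nothing once $\delta$ exceeds $1/n$.

> Question 2. *How much accuracy does a constant $\delta$ buy?*

For $c,\beta\in[0,1]$ and $t>0$, let
$$F_{c,t}(\beta)=G\left(t\sqrt{\frac1{\kappa(1-\beta)}-c}\right),\qquad F_{c,t}(1)=1,$$
and let $\overline F_{c,t}$ be the least concave majorant of $F_{c,t}$ on $[0,1]$.

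**Theorem 5.4** (Section 5.2). *Fix $\epsilon>0$, $\delta\in[0,1/2]$ and $t>0$, and let $\Delta=\lfloor t\sqrt n/4\rfloor$. Then $S_n\to\overline F_{0,t}(2\delta)$ and $S^*_n\to\overline F_{1,t}(2\delta)$.*

Both limits tend to $2\delta$ as $t\to0$. So any confidence above $2\delta$ requires error $\Omega(\sqrt n)$, and the $\sqrt n$ barrier disappears exactly at $\delta=1/2$.

**Gaussian convolution.** As in [MMP+11], we condition on the transcript and apply Fourier analysis to the two independent sources that remain. We expose one source from left to right and the other from right to left. This device comes from direct-sum arguments [BBCR10], and Rao and Yehudayoff [RY18] used it to bound Fourier coefficients of inner products. We give it a lossless operator-norm form that allows complex exponents. That form bounds an analytic function on a disk much wider than the frequency of interest, and Schwarz's lemma then splits off a Gaussian factor.

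The conclusion is modeled on Hájek's convolution theorem in statistics [Háj70], and our passage to worst-case inputs follows the pattern of local minimax arguments [Háj72]. Weakly correlated inputs also serve as hard instances in [CR11, HLPS19].

The matching protocols use randomized response [War65] followed by one Laplace-noised linear message. This design appears in private graph analysis [IMC21], including the counting of common neighbors [HWZ+25]. We choose the estimates so that they meet the lower bounds.

## 2 Definitions

**Definition 2.1** (Two-party differential privacy). A party's *view* consists of its input, its coins and the transcript $\Pi$, which is a finite string. A protocol is *$(\epsilon,\delta)$-differentially private* if, whenever one bit of one party's input is changed, the laws $P,P'$ of the other party's view before and after the change satisfy $P(\mathcal A)\le e^\epsilon P'(\mathcal A)+\delta$ for all events $\mathcal A$.

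Our lower bounds use this inequality only for events determined by $\Pi$.

The event $\Pi=\pi$ is the conjunction of a condition on Alice's input and coins and a condition on Bob's. Two standard facts follow. Independent inputs $X,Y$ stay independent given $\Pi$, and the law of Bob's output given $(\Pi,X,Y)$ depends only on $(\Pi,Y)$.

For any fixed input distribution, we may therefore take Bob's output to be a deterministic function of $(\Pi,Y)$. We may also round it down to an integer, since $\Delta$ is an integer. The lower bounds hold for a larger class of outputs.

**Definition 2.2** (Additive guess). An *additive guess* is a random variable $K=K_1(\Pi,X)+K_2(\Pi,Y)$, where $K_1$ and $K_2$ are integer-valued.

We write $\varphi_u$ for the centered normal density of variance $u$. A normal variable of variance $u$ lies in a given interval of length $2D$ with probability at most $G(D/\sqrt u)$. By concavity,
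$$G(\lambda t)\le\lambda G(t)\quad(\lambda\ge1),\qquad \tfrac12\min\{1,t\}\le G(t)\le\min\{1,t\}.\tag{1}$$
Finally, let $p=1/(1+e^\epsilon)$ and $\ell=\sqrt n/4$, so that $v=np^2(1-p)^2=\kappa\ell^2$.

## 3 Differential Privacy and Gaussian Convolution

We first show that a private transcript leaves enough conditional variance in most input bits. We then show that this variance appears in the inner product as Gaussian noise.

### 3.1 Nearly Unpredictable Sources

Let $X,Y$ be independent random variables on $\{0,1\}^n$. Define
$$a_j=\Pr[X_j=1\mid X_{<j}],\qquad b_j=\Pr[Y_j=1\mid Y_{>j}],$$
$$s_j=a_j(1-a_j)b_j(1-b_j),\qquad V=\sum_js_j.$$
We regard these as functions of $(x,y)$, and set a conditional probability to $1/2$ when its condition has probability zero.

**Definition 3.1** (Deficiency). Let $d(a)=\max\{0,\,1-\min\{a,1-a\}/p\}$, and put
$$B_1(x)=\frac1n\sum_jd(a_j),\qquad B_2(y)=\frac1n\sum_jd(b_j),\qquad B=B_1+B_2 .$$
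Call $x$ *good* if $B_1(x)\le1/4$, and call $y$ *good* if $B_2(y)\le1/4$.

Since $a(1-a)\ge p(1-p)(1-d(a))$, we have
$$s_j\ge\frac vn\bigl(1-d(a_j)-d(b_j)\bigr),\qquad V\ge v(1-B).\tag{2}$$
In particular, $V\ge v/2$ when both strings are good.

When a protocol is run on uniform inputs, all these quantities refer to the conditional law of $(X,Y)$ given $\Pi$.

**Lemma 3.2.** *For an $(\epsilon,\delta)$-differentially private protocol on uniform inputs, $\mathrm E[B]\le2\delta$.*

*Proof.* Put
$$\hat d_j=\mathbf 1[a_j>1-p]\left(1-\frac{1-X_j}p\right)+\mathbf 1[a_j<p]\left(1-\frac{X_j}p\right).$$
Then $\mathrm E[\hat d_j\mid\Pi,X_{<j}]=d(a_j)$.

Fix $Y$ and the bits $X_{-j}$ other than $X_j$. The conditions $a_j>1-p$ and $a_j<p$ now define sets $\mathcal A,\mathcal A'$ of transcripts. Let $P_0,P_1$ be the laws of $\Pi$ for the two values of $X_j$. Since $1-1/p=-e^\epsilon$,
$$\mathrm E[\hat d_j\mid X_{-j},Y]=\frac{P_1(\mathcal A)-e^\epsilon P_0(\mathcal A)}2+\frac{P_0(\mathcal A')-e^\epsilon P_1(\mathcal A')}2\le\delta.\tag{3}$$
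Hence $\mathrm E[B_1]\le\delta$. The argument for $B_2$ is symmetric. □

### 3.2 A Convolution Theorem for Inner Products

In this subsection $X,Y$ are arbitrary independent sources. Write $x_jy_j=\xi_j+r_j$, where
$$\xi_j=(x_j-a_j)(y_j-b_j),\qquad r_j=a_jy_j+b_jx_j-a_jb_j.$$
Let $W=\sum_j\xi_j$ and $R=\sum_jr_j$. We compare
$$I=\langle X,Y\rangle=R+W\qquad\text{with}\qquad\tilde I=R+\sqrt V\,N,$$
where $N$ is independent of everything else.

A *test pair* consists of complex functions $f(x),g(y)$ of modulus at most 1. It is *good* if both functions vanish outside the good strings. We abbreviate $f(X)g(Y)$ to $fg$.

**Theorem 3.3.** *For every good test pair and every $K=K_1(X)+K_2(Y)$ with $K_1,K_2$ integer-valued,*
$$\bigl|\mathrm E\bigl[fg\,\mathbf 1[I=K]\bigr]-\mathrm E\bigl[fg\,\varphi_V(K-R)\bigr]\bigr|\le7v^{-2/3}.$$

The proof begins with a reduction to one coordinate. Let $A,A'$ be independent bits with means $a,b$. For $k\colon\{0,1\}^2\to\mathbb C$, let $\|k\|_{a,b}$ be the least $M$ such that
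$$\mathrm E_{A'}\bigl|\mathrm E_A[h(A)k(A,A')]\bigr|^2\le M^2\,\mathrm E|h(A)|^2\qquad\text{for all }h.$$
This is the largest singular value of the $2\times2$ matrix with entries $\sqrt{\Pr[A=\alpha]\Pr[A'=\alpha']}\,k(\alpha,\alpha')$. It does not change when $k$ is multiplied by a function of one argument that has modulus 1.

**Lemma 3.4.** *Let $\lambda\ge0$, and let $k_j(x_{\le j},y_{\ge j})$, $j\in[n]$, be complex functions. Suppose that for every fixing of $x_{<j}$ and $y_{>j}$, the resulting function of $(x_j,y_j)$ satisfies $\|k_j\|_{a_j,b_j}\le e^{-\lambda s_j}$. Then $|\mathrm E[fg\prod_jk_j]|$ is at most $1$ for every test pair, and at most $e^{-\lambda v/2}$ for every good test pair.*

*Proof.* For $0\le j\le n$ let
$$h_j(x_{\le j},y_{>j})=\mathrm E\Bigl[f(X)\prod_{m>j}k_m(X_{\le m},y_{\ge m})\Bigm|X_{\le j}=x_{\le j}\Bigr].$$
Then $h_n=f$, and $h_{j-1}$ is the average of $h_jk_j$ over a bit $X_j$ with mean $a_j$.

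Condition on $X_{<j}$ and $Y_{>j}$. The bits $X_j,Y_j$ are then independent with means $a_j,b_j$, and $h_j$ does not depend on $Y_j$. Applying $\|k_j\|_{a_j,b_j}\le1$ and averaging over the conditioning gives $\mathrm E|h_{j-1}|^2\le\mathrm E|h_j|^2$. So $\mathrm E|h_0(Y)|^2\le1$. The expectation in the lemma equals $\mathrm E[g(Y)h_0(Y)]$, and the first claim follows.

For a good pair, set
$$k'_j=k_j\,e^{\lambda(v/n)(1-d(a_j)-d(b_j))},\qquad f'=fe^{\lambda v(B_1-1/4)},\qquad g'=ge^{\lambda v(B_2-1/4)}.$$
By (2) each $k_j'$ has norm at most 1, and $(f',g')$ is a test pair. Since $f'g'\prod_jk_j'=e^{\lambda v/2}fg\prod_jk_j$, the second claim follows from the first. □

Next we estimate the norm in one coordinate. It is essential that the quadratic term in part 2 is exact for complex $z$.

**Lemma 3.5.** *Let $\xi=(A-a)(A'-b)$ and $s=a(1-a)b(1-b)$.*

1. *For real $|\theta|\le\pi$, $\ \|e^{i\theta\xi}\|_{a,b}\le e^{-s\theta^2/5}$.*
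2. *For complex $|z|\le1/4$, $\ \|e^{z\xi}\|_{a,b}\le\exp\bigl(s(\tfrac12\operatorname{Re}(z^2)+4|z|^3)\bigr)$.*

*Proof.* Let $c=ab+(1-a)(1-b)\in[0,1]$. The two diagonal values of $\xi$ sum to $c$, and the two off-diagonal values sum to $c-1$. So the squared singular values of the matrix of $e^{z\xi}$ have sum and product
$$\Sigma=\mathrm E\,e^{2\operatorname{Re}(z)\xi},\qquad Q=s\,\bigl|e^{zc}-e^{z(c-1)}\bigr|^2 .$$
The smaller one is at least $Q/\Sigma$, and therefore $\|e^{z\xi}\|_{a,b}^2\le\Sigma-Q/\Sigma$.

If $z=i\theta$, then $\Sigma=1$ and $Q=4s\sin^2(\theta/2)\ge4s\theta^2/\pi^2$. Part 1 follows because $2/\pi^2>1/5$.

For part 2, let $r=|z|$. We have $\mathrm E\xi=0$, $\mathrm E\xi^2=s$ and $|\xi|\le1$. The inequality $e^u\le1+u+u^2/2+|u|^3/4$, valid for $|u|\le1/2$, gives
$$\Sigma\le1+2s(\operatorname{Re}z)^2+2sr^3\le1+r.$$
Also $|e^{zc}-e^{z(c-1)}|=r\,|\int_{c-1}^ce^{zu}du|\ge r(1-2r)$. Thus $Q/\Sigma\ge sr^2(1-5r)$. Since $2(\operatorname{Re}z)^2-r^2=\operatorname{Re}(z^2)$, we obtain
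$$\|e^{z\xi}\|_{a,b}^2\le1+s\bigl(\operatorname{Re}(z^2)+7r^3\bigr),$$
which implies part 2. □

We can now compare the Fourier coefficients of $I$ and $\tilde I$. The parameter $\omega$ below is needed only in Section 5.2.

**Lemma 3.6.** *For every test pair and all real $\theta,\omega$,*
$$\bigl|\mathrm E\bigl[fg\,e^{i\omega V}(e^{i\theta I}-e^{i\theta\tilde I})\bigr]\bigr|\le6|\theta|^{1/3}.$$
*If the pair is good and $|\theta|\le\pi$, the bound improves to $6|\theta|^{1/3}e^{-v\theta^2/10}$.*

*Proof.* The first claim is trivial for $|\theta|>\pi$, so assume $0<|\theta|\le\pi$. Put $u=v/2$ if the pair is good and $u=0$ otherwise. Consider the entire function
$$H(z)=\mathrm E\Bigl[fg\exp\bigl(i\omega V+i\theta R+zW-\tfrac12(z^2+\theta^2)V\bigr)\Bigr].$$
The quantity to be bounded is $|H(i\theta)-H(0)|$.

The exponential is the product of the functions
$$k_j=\exp\bigl(i\omega s_j+i\theta r_j+z\xi_j-\tfrac12(z^2+\theta^2)s_j\bigr).$$
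Once $x_{<j}$ and $y_{>j}$ are fixed, $s_j$ is a constant and $r_j$ is a function of $x_j$ plus a function of $y_j$. Therefore
$$\|k_j\|_{a_j,b_j}=\|e^{z\xi_j}\|_{a_j,b_j}\exp\bigl(-\tfrac12(\operatorname{Re}(z^2)+\theta^2)s_j\bigr).$$

Suppose first that $|\theta|\le1/16$. Let $\rho=(\theta^2/16)^{1/3}$, so that $|\theta|\le\rho\le1/16$. For $|z|\le\rho$, Lemma 3.5(2) gives $\|k_j\|_{a_j,b_j}\le e^{-s_j\theta^2/4}$. Lemma 3.4 then gives $|H(z)|\le e^{-u\theta^2/4}$ throughout this disk. By Schwarz's lemma applied to $H-H(0)$,
$$|H(i\theta)-H(0)|\le2e^{-u\theta^2/4}\,\frac{|\theta|}\rho=2(16|\theta|)^{1/3}e^{-u\theta^2/4}.$$

Now suppose that $1/16<|\theta|\le\pi$. Lemmas 3.5(1) and 3.4 give $|H(i\theta)|\le e^{-u\theta^2/5}$. Since $V\ge u$ wherever $fg\ne0$, we also have $|H(0)|\le e^{-u\theta^2/2}$.

In both cases the difference is at most $2(16|\theta|)^{1/3}e^{-u\theta^2/5}$, and $2\cdot16^{1/3}<6$. □

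*Proof of Theorem 3.3.* By Fourier inversion,
$$\mathbf 1[I=K]=\frac1{2\pi}\int_{-\pi}^\pi e^{i\theta(I-K)}d\theta,\qquad\varphi_V(K-R)=\frac1{2\pi}\int_{\mathbb R}e^{i\theta(R-K)-\theta^2V/2}d\theta .$$
Multiply by $fg$ and take expectations. For $|\theta|\le\pi$, apply Lemma 3.6 to the good pair $(fe^{-i\theta K_1},ge^{-i\theta K_2})$. For $|\theta|>\pi$, the second integrand has modulus at most $e^{-v\theta^2/4}$ on good strings. The total difference is therefore at most
$$\frac6{2\pi}\int_{\mathbb R}|\theta|^{1/3}e^{-v\theta^2/10}d\theta=\frac3\pi\,\Gamma(2/3)\left(\frac{10}v\right)^{2/3}<7v^{-2/3}.\qquad\square$$

### 3.3 The Lower Bound for Uniform Inputs

**Theorem 3.7.** *Run an $(\epsilon,\delta)$-differentially private protocol on uniform inputs. Every additive guess $K$ satisfies*
$$\Pr[|I-K|\le\Delta]\le G(D/\sqrt v)+15Dv^{-2/3}+8\delta.$$
*In particular, this is an upper bound on $S_n(\epsilon,\delta,\Delta)$.*

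*Proof.* The claim is trivial for $v<1$, so assume $v\ge1$. Let $\mathcal G$ be the event that $X$ and $Y$ are both good. Condition on $\Pi$, and apply Theorem 3.3 to the indicators of the good strings and to each of the $2D$ guesses $K+k$ with $|k|\le\Delta$. Averaging over $\Pi$ gives
$$\Pr[|I-K|\le\Delta,\ \mathcal G]\le\mathrm E\Bigl[\mathbf 1_{\mathcal G}\sum_{|k|\le\Delta}\varphi_V(K+k-R)\Bigr]+14Dv^{-2/3}.$$

On $\mathcal G$ we have $|\varphi_V'|\le1/(4V)\le1/(2v)$. Each summand is thus within $1/(8v)$ of the integral of $\varphi_V$ over the unit interval centered at its argument. So the sum is at most $G(D/\sqrt V)+D/(4v)$.

On $\mathcal G$ we also have $B\le1/2$, so $(1-B)^{-1/2}\le1+B$. By (1) and (2), $G(D/\sqrt V)\le G(D/\sqrt v)+B$. Outside $\mathcal G$ we have $1\le4B$. Altogether,
$$\Pr[|I-K|\le\Delta]\le G(D/\sqrt v)+4\,\mathrm E[B]+14Dv^{-2/3}+\frac D{4v},$$
and Lemma 3.2 completes the proof. □

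## 4 Matching Protocols

### 4.1 A Three-Message Protocol

The protocol has parameters $\eta\in(0,\epsilon]$, $\beta\in[0,1]$ and $C\ge1$. Let $p'$ and $\kappa'$ be the values of $p$ and $\kappa$ at privacy level $\epsilon-\eta$.

1. Alice labels the coordinates independently. Each is *open for Alice* with probability $\beta/2$, *open for Bob* with probability $\beta/2$, and *closed* otherwise. She sends the labels and a string $\tilde x$, obtained from $x$ by flipping each bit that is not open for her independently with probability $p'$.
2. Bob sends a string $\tilde y$ obtained in the same way.
3. The transcript so far determines affine estimates $e_j=\alpha_jx_j+\alpha'_jy_j+\alpha''_j$ of $x_jy_j$, with $|\alpha_j|\le C$. Alice sends $\sum_j\alpha_jx_j+L$, where $L$ is Laplace noise of scale $C/\eta$. Bob outputs the integer nearest to $\sum_je_j+L$.

On an open coordinate one bit is public, so every function of $(x_j,y_j)$ can be written in the required affine form.

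To keep the transcript finite, Alice rounds her last message to a fine grid. This preserves privacy and changes the success probability arbitrarily little. Since $S_n$ and $S_n^*$ are suprema, we ignore it.

**Lemma 4.1.** *The protocol is $(\epsilon,\beta/2)$-differentially private. If Alice first draws $\beta$ at random and announces it, the protocol is $(\epsilon,\mathrm E[\beta]/2)$-differentially private.*

*For fixed $\beta$, suppose that the errors $e_j-x_jy_j$ are independent, have mean zero, are bounded by $C$ in absolute value, and have total variance $u>0$. Then the success probability is at least*
$$\left(1-\frac{C^2}{\eta^2u}-O(\eta)\right)G(D/\sqrt u).$$

*Proof.* Consider a change in $x_j$. Conditioned on labels in which $j$ is not open for Alice, her first message costs $\epsilon-\eta$ in privacy and her second costs $\eta$. The other labelings have probability $\mathrm E[\beta]/2$, independently of the inputs. The argument for Bob is the same, without the second message.

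For accuracy, let $Z$ be the sum of the errors and let $b=C/\eta$. We may assume $b\le\sqrt u$, since otherwise the claim is vacuous. The protocol succeeds if $|Z+L|<D$.

The function $h(z)=\Pr[|z+L|<D]$ is unimodal, with maximum at most $\min\{1,D/b\}$. By the Berry–Esseen theorem, the distribution functions of $Z$ and $\sqrt uN$ differ by $O(C/\sqrt u)$. Integrating by parts and using $b\le\sqrt u$ and (1),
$$|\mathrm Eh(Z)-\mathrm Eh(\sqrt uN)|\le O(C/\sqrt u)\min\{1,D/b\}\le O(\eta)\,G(D/\sqrt u).$$
Finally,
$$\mathrm Eh(\sqrt uN)=\mathrm E\int_{-D}^D\varphi_u(z)\cosh(zL/u)\,e^{-L^2/2u}dz\ge\left(1-\frac{\mathrm EL^2}{2u}\right)G(D/\sqrt u),$$
and $\mathrm EL^2=2b^2$. □

### 4.2 Estimates for Uniform Inputs

On open coordinates take $e_j=x_jy_j$. On closed coordinates take
$$e_j=x_jy_j-\bigl(x_j-\mathrm E[X_j\mid\tilde x_j]\bigr)\bigl(y_j-\mathrm E[Y_j\mid\tilde y_j]\bigr),$$
where the conditional means lie in $\{p',1-p'\}$. These estimates are affine, and $C=1$ suffices. For uniform inputs the errors are independent and centered, with total variance
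$$u=\ell^2\kappa'(1-\beta).\tag{4}$$

**Theorem 4.2.** *If $\epsilon\ge n^{-1/3}$, then $S_n(\epsilon,0,\Delta)\ge(1-O(v^{-1/3}))G(D/\sqrt v)$. For all parameters, $S_n(\epsilon,\delta,\Delta)=\Theta(\min\{1,De^\epsilon/\sqrt n+\delta\})$.*

*Proof.* For the first claim we may assume $v\ge1$. Take $\beta=0$ and $\eta=\min\{\epsilon,v^{-1/3}\}$. Then $\eta=\Theta(v^{-1/3})$, because $v=\Theta(n)$ when $\epsilon\le1$. Since $-2\le d\ln\kappa/d\epsilon\le0$, we have $v\le u\le e^{2\eta}v$. Now apply Lemma 4.1 and (1).

For the second claim, note that $\sqrt v=\Theta(e^{-\epsilon}\sqrt n)$. The upper bound is trivial for $v<1$ and follows from Theorem 3.7 for $v\ge1$. Also $S_n\ge\delta$, since Alice may send $x$ in the clear with probability $\delta$.

It remains to achieve success probability $\Omega(\min\{1,D/\sqrt v\})$. There is a protocol whose error is an integer with second moment $O(v+1)$: take $\beta=0$ and $\eta=1$ if $\epsilon\ge1$, and output $\lfloor n/4\rfloor$ otherwise. By Chebyshev's inequality, half of the error's mass lies in $O(1+\sqrt v/D)$ blocks of $2D$ consecutive integers. Shift the output so that the heaviest block is centered at zero. □

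### 4.3 Estimates for Worst-Case Inputs

**Lemma 4.3.** *Let $\epsilon>0$ and $\eta\le\epsilon/2$. There are estimates $e_j$, with $C$ depending only on $\epsilon$, that satisfy the hypotheses of Lemma 4.1 on every fixed input with*
$$u=\ell^2\,\frac{\kappa'(1-\beta)}{1-\kappa'(1-\beta)}\tag{5}$$
*when $\beta<1$. When $\beta=1$, they are exact.*

*Proof.* Put $h=\sinh^2((\epsilon-\eta)/2)$ and $q=1/(h(h+2))=\kappa'/(1-\kappa')$. Write $\bar x_j=x_j-1/2$ and $\bar y_j=y_j-1/2$. On a closed coordinate, the variables
$$\nu_j=\frac{\tilde x_j-p'}{1-2p'}-x_j,\qquad\nu'_j=\frac{\tilde y_j-p'}{1-2p'}-y_j$$
are independent and centered, each with variance $1/(4h)$. Let
$$Z_j=\frac{\nu_j\bar y_j+\bar x_j\nu'_j-h\nu_j\nu'_j}{h+2}.$$
The three terms are centered and uncorrelated, so $Z_j$ has variance $q/16$. As a polynomial in $x_j,y_j$ with $\tilde x_j,\tilde y_j$ fixed, $Z_j$ has coefficient $-1$ on $x_jy_j$.

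Let $O_j$ indicate that $j$ is open, and set
$$e_j=x_jy_j+\frac{q(O_j-\beta)\bar x_j\bar y_j+(1-O_j)Z_j}{1+\beta q}.$$
When $O_j=0$ the coefficient of $x_jy_j$ vanishes, so $e_j$ is affine. All coefficients and errors are bounded in terms of $\epsilon$. The errors are independent and centered, each with variance
$$\frac{q^2\beta(1-\beta)+q(1-\beta)}{16(1+\beta q)^2}=\frac{q(1-\beta)}{16(1+\beta q)}.$$
Summing over $j$ gives (5). □

## 5 Worst-Case Inputs and Approximate Privacy

Throughout this section $\epsilon>0$ is fixed and $n\to\infty$. We consider an arbitrary sequence of $(\epsilon,\delta)$-differentially private protocols and additive guesses $K$. Expectations are taken under uniform inputs.

### 5.1 Tilting the Input Distribution

Let $J=(|X|+|Y|)/2-n/4$, where $|\cdot|$ denotes Hamming weight, and put
$$T=\frac{I-J}\ell,\qquad\tilde T=\frac{\tilde I-J}\ell,\qquad U=\frac V{\ell^2}\in[0,1].$$
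Given $\Pi$, each of $J$ and $K$ is a function of $X$ plus a function of $Y$, so their phases can be absorbed into a test pair. Lemma 3.6 gives, for all real $\omega_0,\omega_1,\omega_2$,
$$\Bigl|\mathrm E\Bigl[e^{i\omega_0U}\bigl(e^{i\omega_1T+i\omega_2(I-K)/\ell}-e^{i\omega_1\tilde T+i\omega_2(\tilde I-K)/\ell}\bigr)\Bigr]\Bigr|\le6\left(\frac{|\omega_1+\omega_2|}\ell\right)^{1/3}.\tag{6}$$
The variable $T$ is a sum of $n$ independent uniform signs divided by $\sqrt n$, so it converges in law to $N$. By (6), so does $\tilde T$.

We now reweight the inputs to make the law of $T$ nearly flat. Fix $c\in(0,1)$ and $\zeta\in(0,1/4]$. Choose a smooth, compactly supported function $w$ with $0\le w(z)\le e^{cz^2/2}$ such that the remainder $\bar w(z)=e^{cz^2/2}-w(z)$ satisfies $\mathrm E\bar w(N)\le\zeta$. Both $\mathrm Ew(T)$ and $\mathrm Ew(\tilde T)$ tend to $\mathrm Ew(N)\ge3/4$.

Consider the input distribution with density proportional to $w(T)$. A protocol that succeeds with probability at least $\sigma$ on every input does so under this distribution. It therefore has an additive guess with
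$$\sigma\,\mathrm Ew(T)\le\mathrm E\bigl[w(T)\mathbf 1[|I-K|\le\Delta]\bigr].\tag{7}$$
The next lemma bounds the Gaussian analogue of the right side.

**Lemma 5.1.** *Let $\tau=\tau(n)>0$, and let $\psi(u)=G(\tau\sqrt{1/u-c})$ with $\psi(0)=1$. For any events $\mathcal G$ determined by $(\Pi,X,Y)$,*
$$\mathrm E\bigl[w(\tilde T)\mathbf 1[|\tilde I-K|\le\tau\ell]\mathbf 1_{\mathcal G}\bigr]\le\mathrm E\bigl[w(\tilde T)\psi(U)\mathbf 1_{\mathcal G}\bigr]+(\zeta+o(1))\sup_{\mathcal G}\psi(U)+\zeta\tau.$$

*Proof.* Condition on $(\Pi,X,Y)$. Then $\tilde T$ is normal with mean $m=(R-J)/\ell$ and variance $U$. The event $|\tilde I-K|\le\tau\ell$ confines it to an interval of length $2\tau$.

Let $w$ be supported in $[-M_0,M_0]$, and choose a constant $M\ge M_0+1$ with $2\|w\|_\infty\varphi_1(M-M_0)\le\zeta$. If $|m|>M$, then since $U\le1$ the conditional expectation of the left integrand is at most $\zeta\tau$.

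Now let $|m|\le M$. For $U>0$, the function $e^{cz^2/2}\varphi_U(z-m)$ is proportional to a normal density of variance $(1/U-c)^{-1}$. So on $\mathcal G$ the conditional expectation is at most
$$\psi(U)\,\mathrm E\bigl[w(\tilde T)+\bar w(\tilde T)\bigm|\Pi,X,Y\bigr].$$
This also holds for $U=0$.

It remains to bound the contribution of $\bar w$. For every $A>0$,
$$\bar w(\tilde T)\mathbf 1[|m|\le M]\le\min\{\bar w(\tilde T),A\}+\max\bigl\{0,\,e^{c(M+|N|)^2/2}-A\bigr\}.$$
The expectation of the first term has limit at most $\zeta$, by convergence in law. That of the second does not depend on $n$, and tends to 0 as $A\to\infty$ because $c<1$. □

**Theorem 5.2.** *If $\delta=o(\min\{1,D/\sqrt n\})$, then $S_n^*(\epsilon,\delta,\Delta)=(1+o(1))G(D/\sqrt{v^*})$.*

*Proof.* Lemmas 4.1 and 4.3, with $\beta=0$ and $\eta=n^{-1/3}$, achieve this probability.

For the converse, let $\tau=D/\ell$, so that $G(D/\sqrt{v^*})=G(\tau\sqrt{1/\kappa-1})$. There is nothing to prove if $\tau\to\infty$. Passing to subsequences, we may assume that $\tau$ is bounded. Then $G(D/\sqrt{v^*})=\Theta(\tau)$, with constants independent of $c$ and $\zeta$.

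Let $\mathcal G=\{B_1\le\zeta,\ B_2\le\zeta\}$. By Lemma 3.2 its complement has probability at most $2\delta/\zeta=o(\tau)$. Up to $o(\tau)$, the right side of (7) therefore equals
$$\sum_{|k|\le\Delta}\mathrm E\Bigl[\mathbf 1_{\mathcal G}\,w\Bigl(\frac{K+k-J}\ell\Bigr)\mathbf 1[I=K+k]\Bigr].$$

Write $w(z)=\int\hat w(\omega)e^{i\omega z}d\omega$, where $\hat w$ decays rapidly. Given $\Pi$, the function $\mathbf 1_{\mathcal G}e^{i\omega(K+k-J)/\ell}$ is the product of a good test pair. So Theorem 3.3 lets us replace $\mathbf 1[I=K+k]$ by $\varphi_V(K+k-R)$, at a total cost of $O(Dn^{-2/3})$.

On $\mathcal G$, the function $z\mapsto w((z-J)/\ell)\varphi_V(z-R)$ has derivative $O(1/n)$. So replacing the sum by the integral over $[K-D,K+D]$ costs $O(D/n)$. Both costs are $o(\tau)$, and we obtain
$$\sigma\,\mathrm Ew(T)\le\mathrm E\bigl[w(\tilde T)\mathbf 1[|\tilde I-K|\le\tau\ell]\mathbf 1_{\mathcal G}\bigr]+o(\tau).$$

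By (2), $U\ge\kappa(1-2\zeta)$ on $\mathcal G$. Apply Lemma 5.1 and divide by $\mathrm Ew(T)$:
$$\sigma\le(1+2\zeta+o(1))\,G\left(\tau\sqrt{\frac1{\kappa(1-2\zeta)}-c}\right)+(2\zeta+o(1))\tau .$$
Divide by $G(D/\sqrt{v^*})$ and use (1). Letting $n\to\infty$, and then $\zeta\to0$ and $c\to1$, proves the theorem. □

### 5.2 Constant $\delta$

When $\delta$ is constant, the deficiency is no longer negligible. We first check that tilting does not increase it.

**Lemma 5.3.** $\mathrm E[w(T)B]\le2\delta\,\mathrm Ew(T)+O(n^{-1/2})$.

*Proof.* Recall $\hat d_j$ from Lemma 3.2. The variables $\hat d_j-d(a_j)$ are martingale differences for the filtration generated by $(\Pi,X_{\le j})$, and they are bounded by $1/p$. Hence $\mathrm E|B_1-\frac1n\sum_j\hat d_j|\le1/(p\sqrt n)$.

Let $T_j$ be $T$ with its $j$th sign removed. It is a function of $(X_{-j},Y)$, and $|w(T)-w(T_j)|=O(n^{-1/2})$. By (3), $\mathrm E[w(T_j)\hat d_j]\le\delta\,\mathrm Ew(T_j)$.

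Since $w$ and $\hat d_j$ are bounded, these estimates give $\mathrm E[w(T)B_1]\le\delta\,\mathrm Ew(T)+O(n^{-1/2})$. The same holds for $B_2$. □

**Theorem 5.4.** *Fix $\delta\in[0,1/2]$ and $t>0$, and let $\Delta=\lfloor t\ell\rfloor$. Then $S_n(\epsilon,\delta,\Delta)\to\overline F_{0,t}(2\delta)$ and $S_n^*(\epsilon,\delta,\Delta)\to\overline F_{1,t}(2\delta)$.*

*Proof.* Each $F_{c,t}$ is continuous and nondecreasing on $[0,1]$, and so is $\overline F_{c,t}$. Moreover, $\overline F_{c,t}(2\delta)=\mathrm EF_{c,t}(\beta)$ for some random $\beta$ that has mean $2\delta$ and takes at most two values.

1. *Achievability.* Run the protocol with this random $\beta$ and with $\eta=n^{-1/3}$. Use the estimates of Section 4.2 for $c=0$ and those of Section 4.3 for $c=1$. The protocol is $(\epsilon,\delta)$-differentially private. Given $\beta<1$, Lemma 4.1 with (4) or (5) gives success probability at least $F_{c,t}(\beta)-o(1)$. Given $\beta=1$, the only noise is $L$, so the success probability tends to 1.

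2. *Converse for uniform inputs.* Fix $\tau>t$ and a smooth function $\chi$ with $\mathbf 1_{[-t,t]}\le\chi\le\mathbf 1_{[-\tau,\tau]}$. Let $B'=\min\{B,1\}$, so that $U\ge\kappa(1-B')$. Fourier inversion and (6) give
$$\Pr[|I-K|\le\Delta]\le\mathrm E\chi\Bigl(\frac{\tilde I-K}\ell\Bigr)+o(1)\le\mathrm EF_{0,\tau}(B')+o(1).$$
By Jensen's inequality and Lemma 3.2, this is at most $\overline F_{0,\tau}(2\delta)+o(1)$. By (1), $\overline F_{0,\tau}\le(\tau/t)\overline F_{0,t}$. Let $\tau\to t$.

3. *Converse for worst-case inputs.* By (7), (6) and Lemma 5.1, with $\mathcal G$ the whole space,
$$\sigma\,\mathrm Ew(T)\le\mathrm E\Bigl[w(\tilde T)\chi\Bigl(\frac{\tilde I-K}\ell\Bigr)\Bigr]+o(1)\le\mathrm E[w(\tilde T)\psi(U)]+\zeta(1+\tau)+o(1).$$
The function $\psi$ is continuous on $[0,1]$, so it is a uniform limit of trigonometric polynomials there. Hence (6) lets us replace $\tilde T$ by $T$ in the last expectation at cost $o(1)$. Now $\psi(U)\le\overline F_{c,\tau}(B')$. Jensen's inequality under the tilted distribution, together with Lemma 5.3, gives
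$$\sigma\le\overline F_{c,\tau}(2\delta)+2\zeta(1+\tau)+o(1).$$
By (1), $\overline F_{c,\tau}\le\frac\tau t\sqrt{\frac{1-c\kappa}{1-\kappa}}\;\overline F_{1,t}$. Let $\zeta\to0$, $c\to1$ and $\tau\to t$. □

### 5.3 Hamming Distance

**Corollary 5.5.** *Suppose that $\Delta\to\infty$. Theorems 5.2 and 5.4 hold for Hamming distance in place of inner product, with $v^*$ replaced by $4v^*$ and $\ell$ by $2\ell$.*

*Proof.* The Hamming distance equals $|x|+|y|-2\langle x,y\rangle$. If Bob's output $z$ is within $\Delta$ of it, then the additive guess $\lfloor|x|/2\rfloor+\lfloor(|y|-z)/2\rfloor$ is within $\lceil\Delta/2\rceil+2=(1+o(1))\Delta/2$ of $\langle x,y\rangle$. The converses were proved for additive guesses, so they apply.

For achievability, replace each estimate $e_j$ by the affine estimate $x_j+y_j-2e_j$, and $C$ by $2C+1$. This multiplies the variance $u$ by four. □

## 6 Conclusions and Open Problems

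Every private protocol for the inner product leaves a Gaussian component in its error. When $\delta$ is negligible, a single three-message protocol has asymptotically no other error, so it is optimal at every accuracy at once. When $\delta$ is constant, the optimal use of it is to open a random set of coordinates whose density takes one of two values.

Several questions remain open.

— Theorem 5.2 fixes $\epsilon$, whereas Theorems 3.7 and 4.2 let it vary with $n$. What is the exact worst-case tradeoff when $\epsilon$ tends to zero with $n$?

— For $\Delta\gg\sqrt n$ our formulas say only that the failure probability tends to zero. What is its optimal rate of decay?

— For Hamming distance with bounded $\Delta$, the parities of $|x|$ and $|y|$ matter, and we have not determined the leading constant.
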